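\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\title{Tight Exponential Bounds for Combinatorial Prophet Inequalities\\
with Graphical Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livanos, Patton and Singla (EC 2024) proved that the single-item prophet
inequality degrades only linearly in the maximum weighted degree $\Delta$ when
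values come from a Markov Random Field (MRF). Linear bounds have since been
found for matchings and XOS auctions. We show that no such bound holds for
online packing with large capacities, a problem in which independent requests
allow a $1-\varepsilon$ fraction of the prophet's value.

\medskip

For large capacities and an unrestricted number of resources, we prove that the
best online algorithm loses, in the worst case, exactly a $\tanh\Delta$ fraction
of the prophet's value. The optimal competitive ratio is thus
$(1+e^{2\Delta})/2$. For Ising models the lost fraction is exactly the largest
solution of $\mu=\tanh(\Delta\mu)$, so the ratio is $1$ for $\Delta\le1$ and
grows exponentially afterwards. For general downward-closed constraints,
dependence multiplies the competitive ratio by exactly $e^{4\Delta}$ in the worst
case, even among constraints whose ratio for independent values is
$1+\varepsilon$. We also determine the best selectability of single-item online
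contention resolution under MRFs within a factor of $2$, closing the exponential
gap left by Livanos, Patton and Singla.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares an online algorithm, which knows the distribution
of its input, with a prophet, who knows the realization. Most such inequalities
assume independence. Markov Random Fields relax this assumption by degrees, and
recent results suggest that the relaxation is cheap: conditioning can change
probabilities by a factor exponential in the strength of the dependencies, yet
competitive ratios grow only linearly. This paper asks how far that phenomenon
extends. We find two standard settings in which it fails, and we compute the
exact loss in both.

\medskip
\noindent\textbf{Markov Random Fields.}
An MRF describes a joint distribution through potentials on the vertices and
edges of a hypergraph. Its \emph{maximum weighted degree} $\Delta$ bounds the
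total edge potential at a vertex, and $\Delta=0$ means independence. Cai and
Oikonomou~\cite{CO21} gave an $e^{O(\Delta)}$-competitive prophet inequality for
selecting one item. Livanos, Patton and Singla~\cite{LPS24} reduced the ratio to
$20\Delta+15$ and showed that linear growth is necessary. Gao, Gergatsouli,
Patton and Singla~\cite{GGPS25} then asked which online problems admit ratios
linear in $\Delta$. They obtained such ratios for matchings, XOS combinatorial
auctions, facility location and Steiner tree.

\medskip
\noindent\textbf{Online Packing.}
A seller holds $m$ resources, each with capacity at least $B$. Requests arrive
in a fixed order. Each has a random value and consumes at most one unit of every
resource, and the seller must accept or reject it on arrival. This is the basic
model of network revenue management and online resource allocation. For
independent requests it becomes easy as capacities grow: rounding the expected
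optimal solution earns a $1-\varepsilon$ fraction of the prophet's value once
$B$ is of order $\varepsilon^{-2}\log(m/\varepsilon)$ (see, e.g.,
\cite{DJSW19}). It is therefore a natural candidate for a ratio linear in
$\Delta$.

\medskip
\noindent\textbf{General Constraints.}
More generally, the accepted set may be required to lie in a downward-closed
family. A subsampling argument turns any $\alpha$-competitive algorithm for
independent values into an $\alpha e^{4\Delta}$-competitive algorithm for MRFs.
The strongest extension of \cite{LPS24} that one could hope for would replace
this factor by $O(1+\Delta)$ for every family.

\subsection{Our Results and Techniques}

Throughout, the algorithm knows the distribution and the arrival order, and we
do not restrict its running time. We write $\Opt$ for the prophet's expected
value.

\medskip
\noindent\textbf{Online Packing.}
Our main result is that the optimal ratio for large capacities is
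$1/(1-\tanh\Delta)=(1+e^{2\Delta})/2$.

\begin{theorem}\label{thm:general}
Let $\Delta>0$ and $\varepsilon\in(0,1)$, and consider online packing under MRFs
of maximum weighted degree at most $\Delta$.
\begin{enumerate}
\item[(a)] There is an $m$ such that, for every $B$, some instance with $m$
resources and capacities at least $B$ allows no online algorithm to earn more
than $(1-\tanh\Delta+\varepsilon)\Opt$. This holds with values and consumptions
in $\{0,1\}$, and even if the algorithm may accept requests fractionally.
\item[(b)] There is a constant $C=C(\Delta,\varepsilon)$ such that, on every
instance with $m$ resources and capacities at least $C\ln(2m)$, some online
algorithm earns at least $(1-\tanh\Delta-\varepsilon)\Opt$.
\end{enumerate}
\end{theorem}

The hard instances use large hyperedges, so one may ask what happens for
pairwise interactions. We measure these by the \emph{inverse temperature}
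$\beta$ of \cite{CO21}, which equals $\Delta$ for Ising models. Let $\mu(\beta)$
be the largest solution of
\[
\mu=\tanh(\beta\mu).
\]
This is the spontaneous magnetization of the Curie--Weiss model. It is also
exactly the fraction of value that an online algorithm loses.

\begin{theorem}\label{thm:pairwise}
Let $\beta>0$. Both parts of Theorem~\ref{thm:general} hold for pairwise MRFs of
inverse temperature at most $\beta$, with $\mu(\beta)$ in place of $\tanh\Delta$
and with $C=C(\beta,\varepsilon)$. The instances in part (a) are Ising models.
\end{theorem}

Hence there is a phase transition. The optimal large-capacity ratio is $1$ for
all $\beta\le1$, exceeds $1$ for all $\beta>1$, and is
$(\frac12+o(1))e^{2\beta}$ as $\beta\to\infty$.

Our exponential lower bound uses a number of resources doubly exponential in
$\Delta$. The next theorem shows that this is necessary, and gives the right
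order of the ratio for every $m$.

\begin{theorem}\label{thm:resources}
For online packing with $m$ resources under MRFs of maximum weighted degree at
most $\Delta$, the optimal competitive ratio in the limit $B\to\infty$ is
\[
\Theta\big(\min\{e^{2\Delta},\ 1+\Delta+\log m\}\big),
\]
where the implied constants are absolute.
\end{theorem}

In particular, degree $\frac12\ln\ln m$ already forces the $\Omega(\log m)$ loss
familiar from adversarial inputs~\cite{AAP93,BN09}.

\medskip
\noindent\textbf{High-level Technique.}
The lower bounds of \cite{LPS24,GGPS25} embed Markov chains in an MRF. We
instead use a hidden state that raises the probability of some requests by a
factor of nearly $e^{4\Delta}$. The degree does not depend on how complicated
this state is (Lemma~\ref{lem:embed}). Our state is a long string of bits, one
for each phase of requests. A bit says whether its phase is safe to serve, and
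it affects only later phases. Unsafe phases are rare, so the prophet skips them
at little cost. The algorithm cannot recognize them in time and must hold back
in every phase.

The matching algorithm caps the conditional probability of accepting each
request at the prophet's unconditional probability. For pairwise MRFs, we must
choose carefully what to condition on. The full history contains the neighbors
of a request, and they can influence it strongly even when all loads are
concentrated. We therefore condition only on a sparse random sample of the
requests that the algorithm tries to accept. With large capacities this sample
is enough to control every load. A correlation decay argument shows that its
influence on a single request is governed by the fixed point $\mu(\beta)$.

\medskip
\noindent\textbf{General Constraints.}
Without the convexity of packing constraints the exponent doubles, and the
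subsampling argument cannot be improved at all.

\begin{theorem}\label{thm:dc}
For all $\Delta>0$ and $\varepsilon>0$ there is a downward-closed family
$\mathcal I$ such that
\begin{enumerate}
\item[(a)] for all independent nonnegative values and every fixed arrival order,
$\mathcal I$ has a $(1+\varepsilon)$-competitive algorithm, and
\item[(b)] for some MRF of maximum weighted degree at most $\Delta$ with values
in $\{0,1\}$, no algorithm for $\mathcal I$ is better than
$(e^{4\Delta}-\varepsilon)$-competitive.
\end{enumerate}
Conversely, if a downward-closed family has an $\alpha$-competitive algorithm
for all independent values in a given order, then it has an
$\alpha e^{4\Delta}$-competitive algorithm for all such MRFs in that order.
\end{theorem}

Finally, we return to a single item. For online contention resolution schemes
(OCRSs), \cite{LPS24} placed the best selectability between $1/(1+e^{4\Delta})$
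and $4e^{-\Delta}$. We improve both exponents until they meet.

\begin{theorem}\label{thm:ocrs}
Let $\Delta>0$. Every MRF of maximum weighted degree at most $\Delta$ has a
$\frac{1}{1+e^{2\Delta}}$-selectable single-item OCRS. For every
$\alpha>\frac{2}{1+e^{2\Delta}}$, some such MRF has no $\alpha$-selectable
scheme, even offline.
\end{theorem}

\subsection{Further Related Work}

\noindent\textbf{Exponential Barriers for MRFs.}
Exponential losses were shown in \cite{CO21} for the copies benchmark in auction
design and in \cite{LPS24} for OCRSs. Both are limits of a proof method, since
the underlying problems have ratios linear in $\Delta$.
Theorems~\ref{thm:general}--\ref{thm:dc} concern the competitive ratio itself.
The closest positive result is the $O(k^2(\Delta+\log k))$ ratio of
\cite{GGPS25} for hypergraph matching with edges of size at most $k$.

\medskip
\noindent\textbf{Other Arrival Models.}
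Online packing has logarithmic ratios for adversarial inputs of bounded
range~\cite{AAP93,BN09}. With large capacities, it has ratio $1+\varepsilon$ in
random order~\cite{KRTV14}, so our lower bounds need the fixed order. Work on
correlated demand in revenue management, such as \cite{Jia23,LRT24}, uses the
optimal online policy as its benchmark. For independent values and arbitrary
downward-closed families on $n$ elements, the worst-case ratio is
$\widetilde\Theta(\log^2n)$~\cite{Rub16,RS26,Zha26}.

\medskip
\noindent\textbf{Techniques.}
Revealing which choice was correct only after it has been made is a classical
device in online lower bounds (e.g., \cite{BFL96}). Using the phases of a spin
system as bits is familiar from hardness of counting~\cite{Sly10}. Our analysis
of pairwise MRFs draws on correlation decay~\cite{Dob68,Wei06}, and $\beta<1$
implies Dobrushin's uniqueness condition. Conditioning on a sparse sample is
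inspired by pinning lemmas~\cite{Mon08,RT12}.

\section{Model and an Embedding Lemma}\label{sec:model}

We first fix the model and record two known facts. We then prove the lemma that
supplies all our hard distributions.

\subsection{Markov Random Fields}

\begin{definition}
An \emph{MRF} on finite sets $\Omega_1,\dots,\Omega_n$ with edge set
$E\subseteq2^{[n]}$ is a random vector $\bt$ with
\[
\Pr[\bt=\bs]\ \propto\ \exp\Big(\sum_{i\in[n]}\psi_i(s_i)+\sum_{e\in E}\psi_e(\bs_e)\Big)
\]
for real-valued potentials $\psi_i$ and $\psi_e$. Its \emph{maximum weighted
degree} is $\max_{i,\bs}|\sum_{e\ni i}\psi_e(\bs_e)|$.
\end{definition}

An MRF is \emph{pairwise} if all edges have size two. In that case we put
$J_{ij}=\max|\psi_{ij}|$, with $\psi_{ij}=0$ on non-edges, and the \emph{inverse
temperature} is $\max_i\sum_jJ_{ij}$. It is at least the maximum weighted
degree. The two are equal for \emph{Ising models}, in which $\Omega_i=\{\pm1\}$
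and each $\psi_{ij}$ is a multiple of $s_is_j$.

\begin{lemma}[\cite{CO21}, Lemma 1]\label{lem:range}
If the maximum weighted degree is at most $\Delta$, there are numbers
$\ell_i(\omega)>0$ such that, for all $i$, $\omega\in\Omega_i$ and $\bs_{-i}$,
\[
\ell_i(\omega)\le\Pr[t_i=\omega\mid\bt_{-i}=\bs_{-i}]\le e^{4\Delta}\ell_i(\omega).
\]
\end{lemma}

By averaging, the same bounds hold when we condition on anything computed from
$\bt_{-i}$ and independent coins.

Write $\osc f=\max f-\min f$. The next lemma is a form of the known comparison
between total variation distance and Hilbert's projective metric (see
\cite{CF23}).

\begin{lemma}\label{lem:tanh}
Let $u$ be a random variable with values in $[\ell,e^{4D}\ell]$, where $\ell>0$.
Then
\[
\E\min\{u,x\}\ge(1-\tanh D)\,x\qquad\text{for all }0\le x\le\E u.
\]
Consequently, positive distributions $P,Q$ on a finite set with
$\osc\ln(P/Q)\le4D$ have total variation distance at most $\tanh D$.
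\end{lemma}
\begin{proof}
Scale so that $\ell=1$, and let $K=e^{4D}$. The claim is clear for $x\le1$. For
$1<x\le K$, concavity gives $\min\{u,x\}\ge1+(u-1)(x-1)/(K-1)$. Hence
\[
\E\min\{u,x\}\ge\frac{K+x^2-2x}{K-1}\ge\frac{2(\sqrt K-1)x}{K-1}
=\frac{2x}{1+e^{2D}}=(1-\tanh D)\,x.
\]
For the consequence, take $u=P/Q$ under $Q$ and $x=1$.
\end{proof}

\subsection{Online Selection Model}

Request $i$ has type $t_i$ and value $X_i=v_i(t_i)\ge0$. The algorithm sees
$t_1,t_2,\dots$ in order and decides on each request irrevocably. The accepted
set must belong to a downward-closed family. In \emph{online packing}, request
$i$ also consumes $a_{ir}(t_i)\in[0,1]$ of each resource $r\in[m]$, and a set is
feasible if it consumes at most $B_r$ of each $r$.

The prophet selects a feasible set of maximum value. We write $\alg$ for the
algorithm's expected value, and call the algorithm \emph{$\alpha$-competitive}
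if $\Opt\le\alpha\cdot\alg$. When designing algorithms for capacities
$B_r\ge B$, we multiply each $a_{ir}$ by $B/B_r$ and so assume that all
capacities equal $B$.

\subsection{Embedding a Hidden State in an MRF}

\begin{definition}
Let $\kappa>1$ and $0<p<1/\kappa$. A \emph{$(\kappa,p)$-mixture} is a
distribution on $\{\pm1\}^n$ of the following form. A hidden state $\theta$ is
drawn from some distribution on a finite set, and it labels every coordinate
\emph{hot} or \emph{cold}. Given $\theta$, the coordinates are independent. Each
is \emph{active} (equal to $+1$) with probability $\kappa p$ if it is hot, and
with probability $p$ if it is cold.
\end{definition}

\begin{lemma}\label{lem:embed}
The following hold for all $p$ below a positive threshold that depends only on
$\kappa$ and on $\Delta$ or $\beta$, respectively.
\begin{enumerate}
\item[(a)] If $1<\kappa<e^{4\Delta}$, every $(\kappa,p)$-mixture is an MRF of
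maximum weighted degree at most $\Delta$.
\item[(b)] If $1<\kappa<e^{4\beta\mu(\beta)}$, every $(\kappa,p)$-mixture is
arbitrarily close in total variation to the law of the first $n$ spins of an
Ising model of inverse temperature at most $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $h$ and $g$ by $e^{2(h+g)}=\frac{\kappa p}{1-\kappa p}$ and
$e^{2(h-g)}=\frac p{1-p}$. Then $g\to\frac14\ln\kappa$ as $p\to0$. Let
$\chi_i(\theta)$ be $+1$ if $i$ is hot and $-1$ otherwise. Given $\theta$,
coordinate $i$ has law proportional to $\exp(s_i(h+g\chi_i(\theta)))$.

\medskip
\noindent\textbf{General MRFs.}
Take $p$ so small that $g\le\Delta$, and put
$\Phi(\bs)=\ln\Pr[\bt=\bs]-h\sum_is_i$. Given all other coordinates, $i$ is
active with probability between $p$ and $\kappa p$. Therefore
\[
\tfrac12\,\big|\Phi(+1,\bs_{-i})-\Phi(-1,\bs_{-i})\big|\le g.
\]
Expand $\Phi$ as a multilinear polynomial. Let $\psi_e$ be its term in the
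variables $e\ne\emptyset$, and let $\psi_i(s_i)=hs_i$. These potentials
represent the mixture, and $|\sum_{e\ni i}\psi_e(\bs_e)|$ is exactly the left
side above.\footnote{Edges of size one are allowed in \cite{LPS24}, and can be
avoided when $n\ge3$. Replace a term $cs_i$ by the potentials $cs_i$, $cs_i$ and
$-cs_i$ on $\{i,j\}$, $\{i,k\}$ and $\{i,j,k\}$. No weighted degree changes.}

\medskip
\noindent\textbf{Ising Models.}
The hypothesis forces $\beta>1$. Since $\mu(\cdot)$ is continuous, we can fix
$b\in(1,\beta)$ with $g\le b\mu(b)$ for all small $p$. A \emph{block} consists
of $k$ spins with law proportional to
$\exp(\frac bk\sum_{j<j'}\sigma_j\sigma_{j'})$. We use the law of large numbers
for the Curie--Weiss model \cite[Chapter 2]{FV17}: as $k\to\infty$, the average
spin of a block converges in distribution to a uniform element of
$\{\pm\mu(b)\}$.

Take independent blocks, one for each coordinate $i$ and one for each state
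$\theta$ of positive probability. Let $y_i$ and $y_\theta$ be their averages
divided by $\mu(b)$, and let $z_\theta=(1+y_\theta)/2$. Add $n$ independent
uniform spins $s_i$, and reweight the joint law by $e^\Psi$, where
\begin{align*}
\Psi&=\sum_is_i(h+gy_i)+\sum_\theta c_\theta z_\theta
-\Lambda\Big(\sum_\theta z_\theta-1\Big)^2
-\Lambda\sum_i\Big(y_i-\sum_\theta\chi_i(\theta)z_\theta\Big)^2,\\
c_\theta&=\ln\Pr[\theta]-\sum_i\ln\big(2\cosh(h+g\chi_i(\theta))\big).
\end{align*}
As $\Psi$ is quadratic in the spins, the result is an Ising model. The couplings
at $s_i$ sum to $g/\mu(b)\le b$. Those at a block spin sum in absolute value to
at most $b+O(1/k)$, where the constant depends on $\Lambda$, $b$ and the
mixture. So the inverse temperature is at most $\beta$ for large $k$.

Fix $\Lambda$ and let $k\to\infty$. Since $\Psi$ is a bounded continuous
function of $(\bs,y)$, the law of $\bs$ converges to the one obtained by
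reweighting independent uniform signs $y$. Now let $\Lambda\to\infty$. Only
configurations in which both penalties vanish survive. In these, exactly one
$z_\theta$ equals $1$, and $y_i=\chi_i(\theta)$ for all $i$. By the choice of
$c_\theta$, such a configuration has weight $\Pr[\theta]\Pr[\bs\mid\theta]$.
Choosing first $\Lambda$ and then $k$ large proves (b).
\end{proof}

\section{Online Packing}\label{sec:packing}

In this section we prove Theorems~\ref{thm:general} and~\ref{thm:pairwise}. One
construction gives both lower bounds, and one algorithm matches both. The
additional arguments for Theorem~\ref{thm:resources} are more standard and
appear in Appendix~\ref{apx:resources}.

\subsection{No Algorithm Beats the Exponential Ratio}

\begin{lemma}\label{lem:hard}
Fix $\kappa>1$ with $\sqrt\kappa$ rational, $p\in(0,1/\kappa)$, $\eta\in(0,1)$
and an integer $L\ge1$. There is a sequence of packing instances with $2^L$
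resources, capacities tending to infinity, values and consumptions in $\{0,1\}$,
and types drawn from $(\kappa,p)$-mixtures, on which every fractional online
algorithm has
\[
\frac{\alg}{\Opt}\le\frac1{1-\eta}\Big(\frac2{1+\sqrt\kappa}+\frac2{\eta L}\Big)+o(1).
\]
\end{lemma}
\begin{proof}
Let $q=1/(1+\sqrt\kappa)$, so that
\begin{equation}\label{eq:q}
1-q=q\sqrt\kappa\qquad\text{and}\qquad q\kappa+1-q=\sqrt\kappa.
\end{equation}
Requests arrive in $L$ phases of $N$ requests each, and we let $N\to\infty$ with
everything else fixed. For every string $\sigma\in\{0,1\}^{j-1}$, choose a set
$H_\sigma$ of requests in phase $j$ so that
\[
|H_\sigma|=qN\qquad\text{and}\qquad|H_\sigma\cap H_{\sigma'}|=q^2N
\quad\text{for distinct }\sigma,\sigma'\in\{0,1\}^{j-1}.
\]
This is possible when $q=d'/d$ and $d^{2^L}$ divides $N$. Indeed, identify phase
$j$ with copies of $[d]^{\{0,1\}^{j-1}}$, and let $H_\sigma$ contain the points
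whose coordinate $\sigma$ is at most $d'$.

The hidden state $\theta\in\{0,1\}^L$ has independent bits with
$\Pr[\theta_j=1]=\eta$. Phase $j$ is \emph{safe} if $\theta_j=0$. Its hot
requests are those in $H_{\theta_{<j}}$. An active request has value $1$, and an
inactive request has no value and consumes nothing.

There is one resource for each $\phi\in\{0,1\}^L$. An active request in phase
$j$ consumes one unit of $\phi$ if $\phi_j=1$ and the request lies in
$H_{\phi_{<j}}$, and consumes none otherwise. With $|\phi|=\sum_j\phi_j$, the
capacity is
\[
B_\phi=pqN\big(2\kappa+\sqrt\kappa\,|\phi|\big).
\]

\begin{claim}\label{clm:opt}
$\Opt\ge(1-\eta)\sqrt\kappa\,pNL-O(1)$.
\end{claim}
\begin{proof}
Consider the set of all active requests in safe phases. By \eqref{eq:q}, its
expected size is $(1-\eta)\sqrt\kappa\,pNL$. It suffices to show that it is
feasible with probability $1-O(1/N)$.

Fix $\theta$ and a resource $\phi$. Only phases with $\theta_j=0$ and $\phi_j=1$
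put load on $\phi$. At most one of them has $\theta_{<j}=\phi_{<j}$, since such
a phase is the first place where the strings differ. Its expected load is
$\kappa pqN$. In each of the others, exactly a $q$ fraction of $H_{\phi_{<j}}$
is hot, so the expected load is $(q\kappa+1-q)pqN=\sqrt\kappa\,pqN$. The total
load thus has mean at most $B_\phi-\kappa pqN$ and variance at most $NL$.
Chebyshev's inequality and a union bound over the $2^L$ resources finish the
proof.
\end{proof}

\begin{claim}\label{clm:alg}
$\alg\le2q\sqrt\kappa\,pNL+2q\kappa pN/\eta$.
\end{claim}
\begin{proof}
Let $Y_j$ be the amount of active hot requests accepted in phase $j$. It is
determined by $\theta_{<j}$, the types in the first $j$ phases and the
algorithm's coins. These are jointly independent of $\theta_j$. The constraint
of the resource $\phi=\theta$ reads
\[
\sum_j\theta_jY_j\le pqN\big(2\kappa+\sqrt\kappa\,|\theta|\big).
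\]
Taking expectations and dividing by $\eta$ gives
$\sum_j\E Y_j\le q\sqrt\kappa\,pNL+2q\kappa pN/\eta$. All cold requests together
have expected value $(1-q)pNL=q\sqrt\kappa\,pNL$.
\end{proof}

The lemma follows from the two claims and the inequality $q\sqrt\kappa\le1$.
\end{proof}

\begin{proof}[Proof of part (a) of Theorems~\ref{thm:general} and~\ref{thm:pairwise}]
As $\kappa\uparrow e^{4\Delta}$ we have $2/(1+\sqrt\kappa)\to1-\tanh\Delta$.
Choose $\kappa$ close to this limit, then $\eta$ small and $L$ large, so that the
bound in Lemma~\ref{lem:hard} is at most $1-\tanh\Delta+\varepsilon/2+o(1)$.
Take $p$ from Lemma~\ref{lem:embed}(a) and let $N$ be large. This proves
Theorem~\ref{thm:general}(a).

For Theorem~\ref{thm:pairwise}(a), the case $\mu(\beta)=0$ is trivial. Otherwise
let $\kappa\uparrow e^{4\beta\mu(\beta)}$, so that
$2/(1+\sqrt\kappa)\to1-\tanh(\beta\mu(\beta))=1-\mu(\beta)$. Fix the instance as
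above, with $p$ from Lemma~\ref{lem:embed}(b), and approximate its distribution
by an Ising model. The extra spins arrive last, with no value and no
consumption. An error $\zeta$ in total variation changes $\Opt$ and every
algorithm's value by at most $\zeta NL$, and $\zeta$ can be arbitrarily small.
\end{proof}

\subsection{A Matching Algorithm}

Let $K=e^{4\Delta}$, and let $x_i(\omega)$ be the probability that $t_i=\omega$
and the prophet selects $i$. Then
\[
\sum_{i,\omega}x_i(\omega)v_i(\omega)=\Opt\qquad\text{and}\qquad
\sum_{i,\omega}x_i(\omega)a_{ir}(\omega)\le B\quad\text{for all }r.
\]
The algorithm has parameters $\xi\in(0,1)$ and $\delta\in(0,\frac12]$. It keeps
a \emph{record} $Z_1,Z_2,\dots$ and treats request $i$ as follows.
\begin{enumerate}
\item For each $\omega\in\Omega_i$, compute
\[
u_i(\omega)=\Pr[t_i=\omega\mid Z_{<i}]\qquad\text{and}\qquad
\gamma_i(\omega)=(1-\xi)^2\min\{1,\,x_i(\omega)/u_i(\omega)\}.
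\]
\item \emph{Mark} the request with probability $\gamma_i(t_i)$. Accept it if it
is marked and fits.
\item If it is marked, \emph{record} it with probability $\delta$. Set $Z_i=t_i$
if it is recorded, and $Z_i=\bot$ in all other cases.
\end{enumerate}
The joint law of $\bt$ and $Z_{<i}$ depends only on the earlier steps, so this
is well defined. Note that $\E u_i(\omega)=\Pr[t_i=\omega]\ge x_i(\omega)$.

\begin{lemma}\label{lem:alg}
If $\E\min\{u_i(\omega),x_i(\omega)\}\ge\rho\,x_i(\omega)$ for all $i$ and
$\omega$, then
\[
\alg\ge\big((1-\xi)^2\rho-2mKe^{-\delta\xi^2B/2}\big)\Opt.
\]
\end{lemma}
\begin{proof}
Given $Z_{<i}$, request $i$ has type $\omega$ and is marked with probability
$(1-\xi)^2\min\{u_i(\omega),x_i(\omega)\}$. The marked requests therefore have
expected value at least $(1-\xi)^2\rho\,\Opt$. It remains to bound the value of
those that do not fit.

Fix a resource $r$. Let $W$ and $W'$ be its total consumption by marked and by
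recorded requests, and define $\lambda$ by $e^{-\lambda}=1-\xi$. We have
$\Pr[Z_i=\omega\mid Z_{<i}]\le\delta(1-\xi)^2x_i(\omega)$, and
$e^{\lambda a}\le1+a\xi/(1-\xi)$ for $a\in[0,1]$. Conditioning successively on
the record gives
\[
\E\,e^{\lambda W'}\le e^{\delta\xi(1-\xi)B}.
\]
Next, condition on $\bt$ and on all coins up to the marking of $i$. If $i$ is
marked and consumes $a$, it multiplies $e^{-\lambda W'}$ by a factor with mean
$1-\delta(1-e^{-\lambda a})\le e^{-\delta\xi a}$. Hence
\[
\E\,e^{\delta\xi W-\lambda W'}\le1.
\]
By Cauchy--Schwarz, $\E\,e^{\delta\xi W/2}\le e^{\delta\xi(1-\xi)B/2}$. Markov's
inequality now gives $\Pr[W>B-1]\le2e^{-\delta\xi^2B/2}$.

A marked request $i$ is rejected only if the earlier marked requests consume
more than $B-1$ of some resource. This event has probability at most
$2me^{-\delta\xi^2B/2}$, and it is determined by the earlier types and coins.
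Given these, Lemma~\ref{lem:range} shows that $t_i=\omega$ with probability at
most $K\ell_i(\omega)\le Ku_i(\omega)$. So $i$ has type $\omega$ and is marked
with conditional probability at most $Kx_i(\omega)$. Summing over $i$ and
$\omega$ bounds the rejected value by $2mKe^{-\delta\xi^2B/2}\,\Opt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
By Lemma~\ref{lem:range}, $u_i(\omega)\in[\ell_i(\omega),K\ell_i(\omega)]$. By
Lemma~\ref{lem:tanh}, we may take $\rho=1-\tanh\Delta$ in Lemma~\ref{lem:alg}.
Set $\delta=\frac12$ and $\xi=\varepsilon/3$. If
$B\ge4\xi^{-2}\ln(2mK/\xi)$, then $\alg\ge(\rho-3\xi)\Opt$.
\end{proof}

\subsection{Pairwise MRFs Lose Only the Magnetization}

Now let the MRF be pairwise with inverse temperature at most $\beta$. We use the
same algorithm with $\Delta=\beta$, so $K=e^{4\beta}$, and we write
$\mu=\mu(\beta)$. The improvement comes from making the record sparse.

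\begin{lemma}\label{lem:sparse}
For every $\xi\in(0,1)$ there is a $\delta\in(0,\frac12]$, depending only on
$\beta$ and $\xi$, such that
$\E\min\{u_i(\omega),x_i(\omega)\}\ge(1-\mu-7K\xi)\,x_i(\omega)$ for all $i$ and
$\omega$.
\end{lemma}

To prove it, we compare distributions that have the given edge potentials but
different vertex weights. A \emph{model} consists of a set $V\subseteq[n]$ and
weights $w_k:\Omega_k\to[0,\infty)$ for $k\in V$, none identically zero. Its law
is
\[
P(\bs_V)\ \propto\ \prod_{k\in V}w_k(s_k)\cdot
\exp\Big(\sum_{\{j,k\}\subseteq V}\psi_{jk}(s_j,s_k)\Big),
\]
and $P_j$ denotes its marginal at $j$. For $S\subseteq[n]$, two models on the
same set $V$ are \emph{$S$-close} if, for every $k\in V\setminus S$, their
weights $w_k,w_k'$ are positive and satisfy $\osc\ln(w_k/w'_k)\le4\delta$. The
weights on $S$ are unrestricted. For $j\notin S$, define
\[
D_j(S)=\tfrac14\sup\,\osc\ln(P_j/P'_j)\qquad\text{and}\qquad T_j(S)=\tanh D_j(S),
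\]
where the supremum is over all $V\ni j$ and all $S$-close pairs on $V$. For
$j\in S$, put $T_j(S)=1$. By Lemma~\ref{lem:tanh}, the marginals of $S$-close
models at any vertex $j$ have total variation distance at most $T_j(S)$.

\begin{claim}\label{clm:recursion}
For every $j\notin S$ we have $D_j(S)\le\delta+\sum_kJ_{jk}T_k(S)$.
\end{claim}
\begin{proof}
Fix an $S$-close pair $P,P'$ on $V\ni j$ and two types
$\omega_0,\omega_1\in\Omega_j$. For $k\in V\setminus\{j\}$, let
$f_k=\psi_{jk}(\omega_1,\cdot)-\psi_{jk}(\omega_0,\cdot)$, so that
$\osc f_k\le4J_{jk}$. For $\lambda\in[0,1]$, let $P^\lambda$ be the model on
$V\setminus\{j\}$ with weights $w_k\exp(\psi_{jk}(\omega_0,\cdot)+\lambda f_k)$,
and let $\Xi(\lambda)$ be its normalizing constant. Then
\[
\ln\frac{P_j(\omega_1)}{P_j(\omega_0)}
=\ln\frac{w_j(\omega_1)\,\Xi(1)}{w_j(\omega_0)\,\Xi(0)}
=\ln\frac{w_j(\omega_1)}{w_j(\omega_0)}
+\int_0^1\sum_{k\in V\setminus\{j\}}\E_{P^\lambda}[f_k]\,d\lambda.
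\]
Subtract the same identity for $P'$. The first terms differ by at most
$4\delta$. The models $P^\lambda$ and $(P')^\lambda$ are still $S$-close, so
their expectations of $f_k$ differ by at most $4J_{jk}T_k(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Fix $i$ and $\omega$, and write $u=u_i(\omega)$. The record $Z_{<i}$ determines
the functions $\gamma_k$ for $k<i$. By Bayes' rule, the law of $\bt$ given
$Z_{<i}$ is the model on $[n]$ with weights
\[
w_k(s)=e^{\psi_k(s)}\cdot
\begin{cases}
\ind[s=Z_k]&\text{if }k<i\text{ and }Z_k\ne\bot,\\
1-\delta\gamma_k(s)&\text{if }k<i\text{ and }Z_k=\bot,\\
1&\text{if }k\ge i.
\end{cases}
\]
Run the whole process a second time, independently, to obtain a copy $u'$ of
$u$. Let $S$ be the set of indices below $i$ that are recorded in either run.
Then $i\notin S$, and $\Pr[k\in S]\le2\delta$ for every $k$. The two conditional
laws are $S$-close, because $-2\ln(1-\delta)\le4\delta$. The ratio of their
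marginals at $i$ is at most $1$ somewhere, so
\begin{equation}\label{eq:copies}
u\le e^{4D_i(S)}\,u'.
\end{equation}

\medskip
\noindent\textbf{Iterating the Recursion.}
Let $\mu_0=1$ and $\mu_{d+1}=\tanh(\beta\mu_d)$. This sequence decreases to
$\mu$. For $j\notin S$, Claim~\ref{clm:recursion} and $\sum_kJ_{jk}\le\beta$ give
\begin{equation}\label{eq:excess}
(D_j(S)-\beta\mu_d)^+\le\delta+\sum_kJ_{jk}\,(T_k(S)-\mu_d)^+.
\end{equation}
Since $\tanh$ is increasing and $1$-Lipschitz, it follows for every $j$ that
\[
(T_j(S)-\mu_{d+1})^+\le\ind[j\in S]+\delta+\sum_kJ_{jk}\,(T_k(S)-\mu_d)^+.
\]
Let $C_0=0$ and $C_{d+1}=3+\beta C_d$. By induction on $d$, we get
$\E(T_j(S)-\mu_d)^+\le C_d\delta$ for all $j$. Then \eqref{eq:excess} gives
$\E(D_i(S)-\beta\mu_d)^+\le C_{d+1}\delta$.

Choose $d$ with $\beta\mu_d\le\beta\mu+\xi/2$, and set $\delta=\xi^3/(2C_{d+1})$
and $D=\beta\mu+\xi$. By \eqref{eq:copies} and Markov's inequality,
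\[
\Pr[u>e^{4D}u']\le\Pr[D_i(S)>D]\le\xi^2.
\]

\medskip
\noindent\textbf{Passing to a Fixed Interval.}
Let $b$ be the least value of $u$ with $\Pr[u\le b]\ge\xi$. Then
$\Pr[u<b]\le\xi$. By independence,
$\Pr[u>e^{4D}b]\cdot\Pr[u'\le b]\le\xi^2$, so also $\Pr[u>e^{4D}b]\le\xi$. Let
$\tilde u$ be the point of $[b,e^{4D}b]$ nearest to $u$. Lemma~\ref{lem:range}
gives $\max u\le K\,\E u$, and hence $\E|u-\tilde u|\le2K\xi\,\E u$. Applying
Lemma~\ref{lem:tanh} to $\tilde u$ and using $\tanh D\le\mu+\xi$, we obtain
\begin{align*}
\E\min\{u,\E u\}&\ge\E\min\{\tilde u,\E\tilde u\}-2\,\E|u-\tilde u|\\
&\ge(1-\tanh D)\,\E u-3\,\E|u-\tilde u|\ \ge\ (1-\mu-7K\xi)\,\E u.
\end{align*}
Finally, $\min\{u,x\}\ge(x/\E u)\min\{u,\E u\}$ for $0\le x\le\E u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairwise}(b)]
Let $\xi=\varepsilon/(10K)$ and take $\delta$ from Lemma~\ref{lem:sparse}. If
$B\ge\frac{2}{\delta\xi^2}\ln(2mK/\xi)$, then Lemma~\ref{lem:alg} gives
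$\alg\ge(1-\mu-7K\xi-3\xi)\Opt\ge(1-\mu-\varepsilon)\Opt$.
\end{proof}

\section{Beyond Online Packing}\label{sec:beyond}

We now apply the embedding lemma to general downward-closed families and to
contention resolution.

\subsection{Downward-Closed Constraints}

Given subsets $A_1,\dots,A_M$ of the ground set and an integer $s$, consider
\begin{equation}\label{eq:family}
\mathcal I=\{I:\ |I\setminus A_\phi|\le s\ \text{ for some }\phi\in[M]\}.
\end{equation}
We first show that allowing $s$ exceptions makes the independent case easy. The
required $s$ does not depend on the size of the ground set, so the exceptions
will be negligible in our hard instance.

\begin{lemma}\label{lem:indep}
For every $M$ and $\varepsilon>0$ there is an $s$ such that every family of the
form \eqref{eq:family} has a $(1+\varepsilon)$-competitive algorithm, for all
independent nonnegative values and every fixed order.
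\end{lemma}
\begin{proof}
We use a core--tail decomposition. Let $\tau\ge0$ be least such that
$\sum_i\Pr[X_i>\tau]\le s/2$. Put
\[
\mathrm{Tail}=\sum_i\E(X_i-\tau)^+,\qquad
S_\phi=\sum_{i\in A_\phi}\min\{X_i,\tau\},\qquad
\mathrm{Core}=\max_\phi\E S_\phi.
\]
The algorithm accepts all of a set $A_\phi$ that attains this maximum. It also
accepts the first $s$ other elements with value above $\tau$. An element with
$X_i>\tau$ is rejected only if at least $s$ earlier values exceed $\tau$. That
event is independent of $X_i$, and has probability at most $2/s$ by Chebyshev's
inequality. Thus
\[
\alg\ge\mathrm{Core}+(1-2/s)\,\mathrm{Tail}.
\]

If $\tau=0$, then $\Opt\le\mathrm{Tail}$ and any large $s$ suffices. Otherwise,
the number $Y$ of values that are at least $\tau$ has mean at least $s/2$. Every
set of size $s$ is feasible, so
\[
\Opt\ge\tau\,\E\min\{Y,s\}\ge\tau s\big(1-\E(1-1/s)^Y\big)
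\ge\tau s(1-e^{-1/2})\ge\tau s/3.
\]
For $\lambda=s^{-1/2}$, independence gives
$\E e^{\lambda S_\phi/\tau}\le\exp((e^\lambda-1)\,\mathrm{Core}/\tau)$. Summing
over $\phi$ and applying Jensen's inequality, we get
\[
\Opt\le\mathrm{Tail}+\E\max_\phi S_\phi
\le\mathrm{Tail}+(1+\lambda)\,\mathrm{Core}+\frac{\tau\ln M}{\lambda}.
\]
The last term is at most $3s^{-1/2}\ln M\cdot\Opt$, and the lemma follows for
large $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dc}]
Choose $\kappa\in(1,e^{4\Delta})$ and an integer $L$ with
$L\kappa/(L+2\kappa)>e^{4\Delta}-\varepsilon$, and take $p$ from
Lemma~\ref{lem:embed}(a). For every nonempty binary string $\sigma$ of length at
most $L$, create a group $G_\sigma$ of $N$ new elements. Groups arrive in order
of the length of $\sigma$. For $\phi\in\{0,1\}^L$, let
$A_\phi=\bigcup_{j\le L}G_{\phi_{\le j}}$. Define $\mathcal I$ by
\eqref{eq:family}, with $s$ given by Lemma~\ref{lem:indep} for $M=2^L$. Then (a)
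holds for every $N$.

For (b), let $\theta$ be uniform in $\{0,1\}^L$. At level $j$, call
$G_{\theta_{\le j}}$ \emph{right}, and call the group obtained by flipping the
last bit of $\theta_{\le j}$ \emph{wrong}. These two groups are hot, and the
other groups of the level are cold. Active elements have value $1$ and the rest
have value $0$. The prophet can take $A_\theta$, so $\Opt\ge L\kappa pN$.

Let $N\to\infty$. With probability $1-o(1)$, the number of active elements in
every group is within $o(N)$ of its mean given $\theta$. Each $A_\phi$ contains
at most one wrong group and at most $L$ cold groups, and $s$ is constant. So any
algorithm earns in expectation at most $\kappa pN+o(N)$ from wrong groups and at
most $LpN+o(N)$ from cold groups. Moreover, $\theta_j$ is uniform given
$\theta_{<j}$ and everything the algorithm has seen or done through level $j$.
Its expected earnings from right groups and from wrong groups are therefore
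equal. Hence $\alg\le(L+2\kappa)pN+o(N)$, which proves (b).

The converse uses the subsampling idea behind the $e^{O(\Delta)}$ bounds
discussed in \cite{LPS24,GGPS25}. On seeing $t_i=\omega$, keep element $i$ with
probability $\ell_i(\omega)/\Pr[t_i=\omega\mid\bt_{<i}]$, which lies in
$[e^{-4\Delta},1]$ by Lemma~\ref{lem:range}. Let $X_i'=X_i$ if $i$ is kept, and
$X_i'=0$ otherwise. Whatever the past, $i$ has type $\omega$ and is kept with
probability exactly $\ell_i(\omega)$. So the $X'_i$ are independent. Given
$\bt$, each element of the prophet's set is kept with probability at least
$e^{-4\Delta}$, so the expected optimum for $X'$ is at least $e^{-4\Delta}\Opt$.
Now run the $\alpha$-competitive algorithm on $X'$.
\end{proof}

\subsection{Online Contention Resolution Schemes}

In the single-item setting, the type $t_i$ determines whether element $i$ is
active, and the probabilities $x_i=\Pr[i\text{ is active}]$ sum to at most $1$.
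A scheme selects at most one active element. It is \emph{$\alpha$-selectable} if
it selects each $i$ with probability at least $\alpha x_i$.

\begin{proof}[Proof of Theorem~\ref{thm:ocrs}]
Let $K=e^{4\Delta}$ and $\alpha=1/(1+\sqrt K)$. We use the scheme of
\cite{LPS24} with a sharper analysis. Let $F_i$ be the event that nothing is
selected before $i$. If $F_i$ holds and $i$ is active, select $i$ with
probability $\alpha x_i/\Pr[F_i\text{ and }i\text{ is active}]$. We check by
induction on $i$ that this is at most $1$.

Let $b=1-\Pr[F_i]=\alpha\sum_{j<i}x_j\le\alpha$ and
$y=\Pr[i\text{ is active}\mid F_i]$. By Lemma~\ref{lem:range}, $i$ is active
with probability at most $Ky$ given that $F_i$ fails. Thus $x_i\le y(1-b+Kb)$,
and
\[
\Pr[F_i\text{ and }i\text{ is active}]=y(1-b)\ge\frac{1-b}{1-b+Kb}\,x_i
\ge\frac{1-\alpha}{1-\alpha+K\alpha}\,x_i=\alpha x_i.
\]

For the impossibility, let $1<\kappa<e^{4\Delta}$, $q=1/(1+\sqrt\kappa)$ and
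$p=1/(n\sqrt\kappa)$. With probability $q$ make all $n$ elements hot, and
otherwise make them all cold. Lemma~\ref{lem:embed}(a) applies for large $n$. By
\eqref{eq:q}, we have $\sum_ix_i=1$, while some element is active with
probability at most $q+(1-q)np=2q$. So no scheme has selectability above $2q$.
Letting $\kappa\uparrow e^{4\Delta}$ completes the proof.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:resources}}\label{apx:resources}

\noindent\textbf{Lower Bound.}
The ratio is always at least $1$, so assume $\Delta>0$. For $m\ge2$, apply
Lemmas~\ref{lem:hard} and~\ref{lem:embed}(a) with $L=\lfloor\log_2m\rfloor$,
$\eta=\frac12$ and $\kappa\uparrow e^{4\Delta}$, adding unused resources if
needed. This gives a ratio of at least $\frac18\min\{e^{2\Delta},L\}$. It remains
to prove an $\Omega(\Delta)$ bound for one resource of large capacity, and we
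may assume $\Delta\ge1$.

Let $L$ now be the largest integer with $\kappa:=2^{L+1}<e^{4\Delta}$, and take
$p$ from Lemma~\ref{lem:embed}(a). There are $L$ phases of $N$ requests. An
active request in phase $j$ has value $2^j$ and consumes one unit of a resource
of capacity $B=\kappa pN$. The hidden state $\theta\in[L]$ satisfies
$\Pr[\theta\ge j]=2^{1-j}$, and phase $j$ is hot exactly when $j\le\theta$. By
serving phase $\theta$, the prophet earns
$(1-o(1))B\,\E2^\theta=(1-o(1))(L+1)B$ as $N\to\infty$.

Let $y_j$ be the expected number of active requests that an algorithm accepts in
phase $j$, given $\theta\ge j$. This number is the same given $\theta=L$, so
$\sum_jy_j\le B$. Hot phases thus yield $\sum_j2^{1-j}2^jy_j\le2B$. Cold phases
yield at most $2^{L+1}pN=B$. The limiting ratio is at least
$(L+1)/3=\Omega(\Delta)$.

\medskip
\noindent\textbf{Upper Bound.}
Theorem~\ref{thm:general}(b) gives $O(e^{2\Delta})$. For the other bound, we
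combine a core--tail decomposition in the style of \cite{LPS24,GGPS25} with the
exponential prices of \cite{AAP93}. Let $K=e^{4\Delta}$ and
$\Gamma=2\ln(32Km^2)$. Assume $B\ge2\Gamma$, and scale the values so that
$\Opt=1$. A request with value $v$ and consumption vector $a$ has \emph{size}
$|a|=\max_ra_r$. It is in the \emph{tail} if $v\ge4K|a|/B$, and in the
\emph{core} otherwise. Let $V_T$ and $V_C$ be the prophet's expected values from
the two classes, so that $V_T+V_C=1$.

\begin{claim}
Some online algorithm earns at least $V_T/2$.
\end{claim}
\begin{proof}
Mark a tail request $i$ of type $\omega$ with probability
$x_i(\omega)/\Pr[t_i=\omega]$, and accept it if it fits. The marked requests
have expected value $V_T$, and hence expected total size at most $B/(4K)$. Their
total size therefore exceeds $B-1\ge B/2$ with probability at most $1/(2K)$.
Given any past, request $i$ has type $\omega$ and is marked with probability at
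most $Kx_i(\omega)$, by Lemma~\ref{lem:range}. As in Lemma~\ref{lem:alg}, the
rejected value is at most $K\cdot\frac1{2K}\cdot V_T$.
\end{proof}

\begin{claim}
Some online algorithm earns at least $(V_C-\frac14)/(1+4\Gamma)$.
\end{claim}
\begin{proof}
Pad each consumption to $a'_r=a_r+|a|/m\le2$. A feasible set has total size at
most $mB$, so its padded load on each resource is at most $2B$. Let $z_r$ be the
algorithm's current padded load, and price resource $r$ at
$\pi_r=e^{\Gamma z_r/B}/(8mB)$. Reject all tail requests, and accept a core
request exactly when $v\ge\sum_r\pi_ra'_r$.

Once some $z_r$ reaches $B/2$, every core request has
$\pi_ra'_r\ge4K|a|/B>v$ and is rejected. So no load exceeds $B/2+2\le B$. Since
$\Gamma a'_r/B\le1$, an acceptance raises $\sum_r\pi_r$ by at most
$(2\Gamma/B)\sum_r\pi_ra'_r\le2\Gamma v/B$. If the algorithm earns $A$ on a given
input, its final prices thus satisfy $B\sum_r\pi_r\le\frac18+2\Gamma A$. Every
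rejected core request is worth less than its padded cost at the final prices.
Hence the core requests in the prophet's set are worth at most
\[
A+2B\sum_r\pi_r\le(1+4\Gamma)A+\tfrac14.
\]
Taking expectations proves the claim.
\end{proof}

The better of the two algorithms earns at least $\frac{3}{4(3+4\Gamma)}$. Since
$\Gamma=O(1+\Delta+\log m)$, the theorem follows. \qed

\end{document}
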